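# Weisfeiler and Leman go slow: Tight round bounds for local higher-order refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Weisfeiler-Leman algorithms of Morris, Rattan, and Mutzel, the δ-$k$-LWL and the δ-$k$-LWL⁺, make each refinement round cheap on sparse graphs. We determine how many rounds they need in the worst case. For every $k\ge2$ and every $n$ above an absolute constant times $k$, the answer for $n$-vertex graphs is $(\Theta(n/k))^k$, with constants independent of $k$. The same holds for their dense counterpart, the δ-$k$-WL. For fixed $k$, the trivial bound $O(n^k)$ is therefore tight, although the stronger folklore $k$-WL always stabilizes in $O(n^{k-1})$ rounds. The hard graphs are connected and unlabeled, and have maximum degree three. The δ-$(k+1)$-LWL distinguishes them in $O(k^2+\log n)$ rounds. The construction also shows that the classical $k$-WL can need $2^{\Omega(n)}$ rounds for a dimension $k$ linear in $n$, which is optimal up to the constant in the exponent.

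## 1 Introduction

The $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL) repeatedly refines a coloring of the $k$-tuples of vertices of a graph. In each round, a tuple reads the colors of all tuples obtained by replacing one of its entries. Morris, Rattan, and Mutzel [14] introduced the δ-$k$-LWL, which only replaces an entry by an adjacent vertex. On connected graphs, their variant δ-$k$-LWL⁺ is as powerful as Malkin's δ-$k$-WL [13], and strictly more powerful than the $k$-WL.

Their comparison of running times holds the number of rounds fixed. That number is also the depth of the associated neural networks, so it matters how large it must be. Counting color classes gives the bound $O(n^k)$. For the classical algorithms of dimension at least two, the corresponding bound can be improved by a factor of $n$ [4]. One might expect a similar saving for the local algorithms, particularly on sparse graphs.

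**Present work** We show that no such saving is possible, even at maximum degree three.

1. For all $k\ge2$ and all $n$ above a constant times $k$, the δ-$k$-LWL, the δ-$k$-LWL⁺, and the δ-$k$-WL need $(\Theta(n/k))^k$ rounds in the worst case (Theorem 1 and Corollary 3).
2. On the same hard graphs, one more dimension reduces the number of local rounds to $O(k^2+\log n)$ (Theorem 1).
3. The worst-case number of rounds of the classical $k$-WL, maximized over $k\le n$, is $2^{\Theta(n)}$ (Theorem 4).

| Algorithm | Worst-case rounds | Source |
|---|---|---|
| folklore $k$-WL (same power as the $(k+1)$-WL) | $\Theta(n^{k-1})$ | [3, 4] |
| δ-$k$-WL, δ-$k$-LWL⁺, δ-$k$-LWL | $\Theta(n^{k})$ | Corollary 3 |
| folklore $(k-1)$-WL (same power as the $k$-WL) | $\Theta(n^{k-2})$ | [3, 4, 6] |

*Table 1: Overview for fixed $k\ge3$. The δ-$k$-WL lies between the two folklore algorithms in power, but can need more rounds than either.*

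**Related work** Kiefer and McKay [11] showed that the trivial bound is tight for color refinement. For the folklore $k$-WL, Fürer [6] proved a linear lower bound. Grohe, Lichter, Neuen, and Schweitzer [8] raised it to $\Omega(n^{k/2})$. Their construction extends to $k=O(n^{1/2-\varepsilon})$ with a loss depending on $k$. Curticapean, Liu, Neuen, and Seppelt [3] recently obtained $\Omega_k(n^{k-1})$ for fixed $k\ge3$, matching the upper bound of Döring and Neuen [4]. These results concern the classical algorithms. We know of no earlier tight bound for the δ-variants with $k\ge2$, and of no earlier $2^{\Omega(n)}$ bound for the $k$-WL.

We use several existing ideas. Our graphs encode parity equations in the manner of Cai, Fürer, and Immerman [1]. Forcing a separator to travel slowly goes back to [6, 8], and a counter spread over $k$ pebbles appears in [3]. Games and homomorphism counts for local refinement were developed in [17, 18, 19]. Our game resembles the robber and marshals game [7], since one cop may guard several unrelated edges. Brambles were used to analyze Weisfeiler-Leman gadgets in [12]. We distinguish unlabeled graphs by counting homomorphisms and their lifts, following Dvořák [5] and Roberson [15].

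Two ingredients are new. The first is a counter in which all $k$ tuple entries carry independent digits, which gives the exponent $k$. The second is an end gadget of size $O(k)$ that prevents any entry from being freed for a shortcut, which gives the dependence on $k$.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. Graphs are finite, simple, and unlabeled unless stated otherwise. A graph is *subcubic* if its maximum degree is at most three. For a tuple $\mathbf v$, let $\phi_j(\mathbf v,w)$ be the result of replacing $v_j$ by $w$.

**Vertex refinement algorithms** We use the conventions of [14]. The initial color $C_0(\mathbf v)$ records the equalities and adjacencies among the entries of $\mathbf v\in V(G)^k$. The color $C_{t+1}(\mathbf v)$ consists of $C_t(\mathbf v)$ and one multiset for each $j\in[k]$.

- The **$k$-WL** collects the colors $C_t(\phi_j(\mathbf v,w))$ for all vertices $w$.
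- The **δ-$k$-WL** also marks each of them by whether $w$ is adjacent to $v_j$.
- The **δ-$k$-LWL** collects them only for $w$ adjacent to $v_j$.
- The **δ-$k$-LWL⁺** adds to each such local color its multiplicity over all vertices $w$.

By induction, in every round the δ-$k$-WL coloring refines the δ-$k$-LWL⁺ coloring, which refines the δ-$k$-LWL coloring.

**Counting rounds** An algorithm, run on the disjoint union of $G$ and $H$, *distinguishes them after $t$ rounds* if $C_t$ has different histograms on $V(G)^k$ and $V(H)^k$. Let $\mathrm{rd}_A(n)$ be the largest number of rounds that algorithm $A$ needs for this, over all pairs that it eventually distinguishes and that have at most $n$ vertices each. Constants in asymptotic notation are absolute unless we say that $k$ is fixed.

## 3 The number of rounds of the local algorithms

The following theorem is our main result.

**Theorem 1.** There are constants $c_1,c_2>0$ such that, for all $k\ge2$ and $n\ge c_2k$, there are connected subcubic graphs $G_0,G_1$ of equal order at most $n$ with the following properties.

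- (a) The δ-$k$-LWL distinguishes them.
- (b) The δ-$k$-WL does not distinguish them within $(c_1n/k)^k$ rounds.
- (c) The δ-$(k+1)$-LWL distinguishes them after $O(k^2+\log n)$ rounds.

A symmetry argument gives a matching upper bound, see Appendix A.

**Proposition 2.** For $2\le k\le n$, each of the four algorithms $A$ of Section 2 satisfies $\mathrm{rd}_A(n)\le(25n/k)^k$.

Together with the round-by-round comparison in Section 2, this settles all three δ-variants.

**Corollary 3.** Let $k\ge2$ and $n\ge c_2k$. If $A$ is the δ-$k$-LWL, the δ-$k$-LWL⁺, or the δ-$k$-WL, then
$$(c_1n/k)^k\le \mathrm{rd}_A(n)\le(25n/k)^k.$$

The smallest graphs of our family are also hard for the classical algorithm.

**Theorem 4.** For every $k\ge2$, there are connected subcubic graphs of equal order $O(k)$ that the $(k+1)$-WL distinguishes, but only after at least $2^k/6-2$ rounds. Consequently,
$$\max_{2\le k\le n}\mathrm{rd}_{k\text{-WL}}(n)=2^{\Theta(n)}.$$

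The proof gives a Duplicator strategy in the bijective $(k+1)$-pebble game [10]. Hence the lower bound also holds for the folklore $k$-WL, up to an additive $O(k)$, see [8, Lemma 2].

**A train of gears: proof of Theorems 1 and 4** We build a parity system with a left and a right half, joined by $O(k)$ variables called *keys*. The left half implies that the keys sum to one, and the right half that they sum to zero. To find the contradiction, a $k$-tuple must travel from one half to the other without losing the value of any key.

Each entry of the tuple moves on its own track of length $O(m)$, and its position determines which keys it holds. Keeping all keys held couples consecutive tracks like gears of ratio $m:1$. To advance the last entry by $m$ positions, the first must therefore make $m^k$ steps.

For all $k,m\ge2$, Appendix B constructs graphs $G_0(k,m)$ and $G_1(k,m)$. Appendices B, C, and D prove the following three lemmas about them.

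**Lemma 5.** The two graphs are connected and subcubic. They have equal order at most $c_0km$, for an absolute constant $c_0$.

**Lemma 6.** The δ-$k$-WL does not distinguish them after $t<m^k/2$ rounds. If $m=2$, the $(k+1)$-WL does not distinguish them after $t<2^k/6-2$ rounds.

**Lemma 7.** Both the δ-$k$-LWL and the $(k+1)$-WL distinguish them. If $5$ divides $m$, the δ-$(k+1)$-LWL does so after $O(k^2+\log m)$ rounds.

For Theorem 1, set $c_1=1/(4c_0)$ and $c_2=8c_0$. Let $m$ be the largest multiple of $5$ with $m\le n/(c_0k)$. Then $m\ge n/(2c_0k)$, so $(c_1n/k)^k\le(m/2)^k<m^k/2$, and the three lemmas apply. For Theorem 4, take $m=2$. The upper bound follows from Proposition 2, since $(25n/k)^k\le e^{25n/e}$. ∎

## 4 Higher-order neural architectures

Consider a δ-$k$-LGNN, δ-$k$-LGNN⁺, or δ-$k$-GNN as defined in [14]. Assume that its initial features depend only on isomorphism types, and that its output depends only on the multiset of tuple features. The features in layer $t$ are then functions of the δ-$k$-WL colors in round $t$. The proof of Lemma 6 also covers running the algorithm on each graph separately, so we obtain the following.

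**Corollary 8.** Every such network with at most $(c_1n/k)^k$ layers has the same output on the two graphs of Theorem 1, whatever its width and weights.

In contrast, by [14, Theorem 6], a δ-$(k+1)$-LGNN with $O(k^2+\log n)$ layers and suitable weights gives the two graphs different multisets of features.

## 5 Practicality and limits of the result

**Total work** Fix $k$. On the graphs of Theorem 1, a round-by-round implementation of the δ-$k$-LWL performs $\Theta(n^{2k})$ tuple updates before it distinguishes them. The δ-$(k+1)$-LWL performs $O(n^{k+1}\log n)$. Thus the smallest sufficient dimension need not be the cheapest one.

**Limits** These are worst-case statements with large constants, and they do not predict behavior on benchmark data. They concern rounds and layers. An algorithm that computes the stable coloring by other means need not pay for every round.

## 6 Conclusion

We determined the worst-case number of rounds of the three δ-variants, for $2\le k\le n/c_2$, up to a constant factor in the base of $(n/k)^k$. Neither bounded degree nor the global aggregation of the δ-$k$-WL improves the bound. For the classical $k$-WL, we obtained the optimal exponential rate up to a constant factor. Its exact dependence on $k$ between constant and linear dimension is not settled here.

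## References

1. J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
2. L. Cereceda, J. van den Heuvel, M. Johnson. Finding paths between 3-colorings. *J. Graph Theory*, 2011.
3. R. Curticapean, M. Liu, D. Neuen, T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.
4. S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
5. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
6. M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
7. G. Gottlob, N. Leone, F. Scarcello. Robbers, marshals, and guards: Game theoretic and logical characterizations of hypertree width. *J. Comput. Syst. Sci.*, 2003.
8. M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. *J. ACM*, 2025. arXiv:2308.11970.
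9. M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory B*, 2009.
10. L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
11. S. Kiefer, B. McKay. The iteration number of colour refinement. *ICALP*, 2020.
12. M. Lichter, S. Raßmann, P. Schweitzer. Computational complexity of the Weisfeiler-Leman dimension. arXiv:2402.11531, 2024.
13. P. Malkin. Sherali–Adams relaxations of graph isomorphism polytopes. *Discrete Optim.*, 2014.
14. C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. *NeurIPS*, 2020. arXiv:1904.01543.
15. D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
16. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.
17. B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. arXiv:2302.07090, 2023.
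18. B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. arXiv:2401.08514, 2024.
19. J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: A homomorphism counting perspective. arXiv:2410.03517, 2024.

# Appendix

## A Proof of Proposition 2

As in [4], we exploit the symmetry between coordinates. The group $\mathrm{Sym}(k)$ acts on the $k$-tuples of the disjoint union with $N\le\binom{2n+k-1}{k}\le(3en/k)^k$ orbits. Fix one tuple from each orbit. By induction on the round, the group maps color classes to color classes.

In a round that strictly refines the partition, one of two things happens. Either the number of orbits of color classes grows, or the stabilizer of the class of one of the fixed tuples shrinks to a proper subgroup. Indeed, if neither happens, the new orbits of classes correspond bijectively to the old ones and have the same sizes.

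The first event occurs fewer than $N$ times. The second occurs at most $\log_2k!$ times per fixed tuple. The partition is therefore stable after at most
$$N(1+\log_2k!)\le(3en/k)^k\,3^k\le(25n/k)^k$$
rounds. ∎

## B The construction

Fix $k,m\ge2$.

### B.1 The counter

For $i<k$, let the *track* $T_i$ be the cycle on $\mathbb Z_{5m}$. Let $T_k$ be the path on $\{0,\dots,m\}$. The *keys* are the symbols $p_i$ for $i\in[k]$ and $g_{i,h}$ for $i\in[k-1]$, $h\in\mathbb Z_5$. For $a\in T_i$, let $K(i,a)$ consist of

- the key $p_i$;
- if $i<k$, the four keys $g_{i,h}$ with $h\not\equiv\lfloor a/m\rfloor\pmod 5$;
- if $i>1$, the two keys $g_{i-1,a}$ and $g_{i-1,a+1}$, with second indices read modulo $5$.

A configuration $\mathbf a\in T_1\times\dots\times T_k$ is *legal* if the sets $K(i,a_i)$ cover all keys. Equivalently,
$$\lfloor a_i/m\rfloor-a_{i+1}\equiv0\text{ or }1\pmod5\qquad\text{for all }i<k.\tag{1}$$
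A *jump* is a change of one coordinate between two legal configurations. A *step* is a jump along an edge of the track. Let $\mathbf s=(0,\dots,0)$ and $\mathbf f=(m^k,m^{k-1},\dots,m)$, with the first $k-1$ coordinates reduced modulo $5m$. Both are legal.

**Lemma 9.**

1. Some sequence of steps leads from $\mathbf s$ to $\mathbf f$, and every such sequence has length at least $m^k$.
2. If $m=2$, every sequence of jumps from $\mathbf s$ to $\mathbf f$ has length at least $2^k/3$.

*Proof.* 1. For $0\le t\le m^k$, consider the configuration with $a_i=\lfloor t/m^{i-1}\rfloor$. Pass from $t$ to $t+1$ by updating the coordinates in increasing order. Each update adds $0$ or $1$ and preserves (1). This leads from $\mathbf s$ to $\mathbf f$.

For the lower bound we use a winding argument, similar to one for recoloring [2]. Follow a sequence of steps with integer coordinates $\tilde a_i$ that start at $0$ and are never reduced. The integer $\lfloor\tilde a_i/m\rfloor-\tilde a_{i+1}$ starts at $0$ and changes by at most one per step. By (1), it never equals $-1$ or $2$, so it stays in $\{0,1\}$. Hence $\tilde a_i\ge m\tilde a_{i+1}$ throughout. At the end $\tilde a_k=m$, because $T_k$ is a path. Thus $\tilde a_1\ge m^k$.

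2\. It suffices to replace each jump by at most three steps. Suppose coordinate $i$ changes from $a$ to $a'$. If $i<k$, then (1) places both values among the four consecutive positions $2a_{i+1},\dots,2a_{i+1}+3$ of $\mathbb Z_{10}$. For $i=1$, all four positions give legal configurations, so three steps suffice.

For $i>1$, the values $a,a'$ are at distance at most three in $T_i$. This includes $i=k$, as $T_k=\{0,1,2\}$. Condition (1) for $i-1$ also gives $a'-a\equiv0,\pm1\pmod5$. So the jump is a step. ∎

### B.2 The end gadget

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all members. We use the following known facts.

- For every $k$, some subcubic graph with $O(k)$ vertices has treewidth at least $k$. Cubic expanders have this property [9].
- A graph of treewidth $k-1$ has a bramble of order $k$. For every bramble, every tree decomposition has a bag meeting all its members [16].

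**Lemma 10.** There is a connected subcubic graph $L$ with $O(k)$ vertices and a tree decomposition of $L$ with bags of size at most $k$, including a bag $W$ of size $k$, with the following property. To each $S\subseteq V(L)$ one can assign a vertex set $\beta(S)$ such that

1. $\beta(S)$ is empty or a component of $L-S$;
2. $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$;
3. $|W\setminus\beta(S)|\le|S|$.

In particular, $\beta(S)\neq\emptyset$ whenever $|S|<k$.

*Proof.* Start with a graph from the first fact. Deleting a vertex lowers the treewidth by at most one. Delete vertices until it is $k-1$, and let $L$ be a component of that treewidth. Choose a bramble of order $k$, an optimal tree decomposition, and a bag $W$ meeting all members of the bramble. Then $|W|=k$.

All members that avoid $S$ lie in one component of $L-S$. Let $\beta(S)$ be this component, or the empty set if no member avoids $S$. Properties 1 and 2 follow. A member that avoids $S$ meets $W$ inside $\beta(S)$. Hence $S\cup(W\cap\beta(S))$ meets all members and has size at least $k$, which is property 3. ∎

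### B.3 The graphs

**The parity system** Take a *left* and a *right* copy of $L$, and replace every edge by two parallel edges. Denote the two copies of $W$ by $\{\ell_1,\dots,\ell_k\}$ and $\{r_1,\dots,r_k\}$. For each key $z$, choose $i,j$ with $z\in K(i,s_i)$ and $z\in K(j,f_j)$, and add $z$ as an edge between $\ell_i$ and $r_j$. In particular, $p_i$ joins $\ell_i$ and $r_i$.

Call the resulting connected multigraph $\Gamma$. Its edges are variables over $\mathbb F_2$. For $\varepsilon\in\{0,1\}$, the *$\varepsilon$-equation* of a vertex $u$ is
$$\sum_{e\ni u}x(e)=\varepsilon\cdot[u=\ell_1],$$
where $[u=\ell_1]$ is $1$ if $u=\ell_1$ and $0$ otherwise.

**The base graph** We define a graph $B$, whose vertices we call *nodes*. Each node $b$ *holds* a set $Z_b\subseteq E(\Gamma)$.

1. Each vertex $u$ of $\Gamma$ is a node and holds the edges incident with $u$.
2. Each edge $e$ of $\Gamma$ that is not a key is a node. It holds $\{e\}$ and is adjacent to its two endpoints.
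3. Each pair $(i,a)$ with $a\in T_i$ is a *track node* and holds $K(i,a)$. Track nodes are adjacent as in their tracks. We also join $\ell_i$ to $(i,s_i)$ and $r_i$ to $(i,f_i)$.
4. For each key $z$ there is a balanced binary tree of nodes holding $\{z\}$. A perfect matching joins its leaves to the track nodes holding $z$.

Nodes of the first two kinds are *left* or *right*, according to their copy of $L$. The others are *middle* nodes. The graph $B$ is connected and has $O(km)$ nodes. Its degrees and the sizes $|Z_b|$ are bounded by an absolute constant. By construction, it has the following property.

> (∗) Any two nodes holding an edge $e$ are joined by a path of length $O(\log m)$ whose nodes all hold $e$.

**Reducing the degree** Replace each node $b$ by a path of $\deg(b)+1$ copies, all holding $Z_b$. The first copy $\hat b$ is *principal*. Assign the other copies bijectively to the edges $bb'$ of $B$ at $b$.

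From the copy assigned to $bb'$, grow a path of length $|Z_b\setminus Z_{b'}|$ along which the elements of $Z_b\setminus Z_{b'}$ are dropped one at a time. Its last node holds $Z_b\cap Z_{b'}$. Join that node to the last node of the corresponding path grown from $b'$.

Call the result $\hat B$. Let $\pi$ map the copies of $b$, and the paths grown from them, to $b$. Then $Z_y\subseteq Z_{\pi(y)}$, and $\pi$ maps adjacent nodes to equal or adjacent nodes. Each edge $bb'$ of $B$ yields a path of bounded length from $\hat b$ to $\hat b'$ whose nodes all hold the edges in $Z_b\cap Z_{b'}$.

**The pair** The vertices of $G_\varepsilon=G_\varepsilon(k,m)$ are the pairs $(y,\alpha)$ with $y\in V(\hat B)$ and $\alpha\colon Z_y\to\mathbb F_2$, subject to one restriction. If $y=\hat u$ for a vertex $u$ of $\Gamma$, then $\alpha$ must satisfy the $\varepsilon$-equation of $u$. Two vertices $(y,\alpha)$ and $(y',\alpha')$ are adjacent if $yy'\in E(\hat B)$ and $\alpha,\alpha'$ agree on $Z_y\cap Z_{y'}$. We extend $\pi$ by $\pi(y,\alpha)=\pi(y)$.

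*Proof of Lemma 5.* Over each of the $O(km)$ nodes of $\hat B$, both graphs have the same bounded number of vertices.

A vertex over $y$ has at most $2^{|Z_{y'}\setminus Z_y|}$ neighbors over an adjacent node $y'$. A copy $y$ has at most three neighbors, each holding a subset of $Z_y$. Any other node $y$ has two neighbors, one holding one additional edge and the other a subset of $Z_y$. So all degrees are at most three.

For connectivity, take vertices $(y,\alpha)$ and $(y',\alpha')$ over non-principal nodes, and extend $\alpha'$ to an assignment $x$ of $E(\Gamma)$. Principal nodes are leaves, so some walk from $y$ to $y'$ visits exactly the non-principal nodes. Follow it in $G_\varepsilon$, starting at $(y,\alpha)$ and giving each newly held edge its value under $x$. No edge is held by all nodes of the walk, so we arrive at $(y',\alpha')$. Finally, each vertex over a principal node has a neighbor over the next copy. ∎

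## C Slow convergence: Proof of Lemma 6

### C.1 A game

We let $q$ cops move on $B$ and a robber on $\Gamma$. A *position* is a pair $(\mathbf b,u)$, where $\mathbf b\in V(B)^q$ and the vertex $u\in V(\Gamma)$ is not an entry of $\mathbf b$. In each round, the cops announce an index $j$ and a node $b'$.

- In the *jumping game*, the edges held by the nodes $b_i$ with $i\ne j$ are *blocked*.
- In the *sliding game*, the same edges are blocked. If $b'$ is equal or adjacent to $b_j$, the edges in $Z_{b_j}\cap Z_{b'}$ are blocked as well.

The robber must follow a path of unblocked edges, possibly of length zero, to a vertex $u'$ such that $(\phi_j(\mathbf b,b'),u')$ is a position. He loses if he cannot.

**Lemma 11.** Suppose that every $\mathbf b\in V(B)^q$ belongs to a position from which the robber can survive $t$ rounds of the sliding game. Then the δ-$q$-WL does not distinguish $G_0$ and $G_1$ after $t$ rounds. The same holds for the jumping game and the $q$-WL.

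*Proof.* Say that $x\colon E(\Gamma)\to\mathbb F_2$ has *defect* $u$ if it violates the $1$-equation of $u$ and no other $1$-equation. The indicator of a path from $\ell_1$ to $u$ has defect $u$. Adding the indicator of a path from $u$ to $u'$ moves the defect to $u'$.

For $x$ with defect $u$, let $\theta_x$ map $(y,\alpha)\in V(G_\varepsilon)$ to $(y,\alpha+x|_{Z_y})\in V(G_{1-\varepsilon})$ whenever $\pi(y)\ne u$. On this domain, $\theta_x$ is an involution that preserves $\pi$, adjacency, and non-adjacency.

Let $\mathbf v$ be a $q$-tuple in the disjoint union. We claim that $C_t(\mathbf v)=C_t(\theta_x(\mathbf v))$ if the robber can survive $t$ rounds from $(\pi(\mathbf v),u)$. For $t=0$, this follows from the properties just listed.

For $t>0$, induction gives equal colors in round $t-1$, and it remains to compare the multisets. Fix $j$. For each node $b'$, add to $x$ the indicator of the robber's path in reply to $(j,b')$, and call the result $x_{b'}$. Define
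$$\sigma(w)=\theta_{x_{\pi(w)}}(w).$$
This map permutes the vertices over each node of $B$. Since $x_{\pi(w)}$ agrees with $x$ on all blocked edges,
$$\theta_{x_{\pi(w)}}(\phi_j(\mathbf v,w))=\phi_j(\theta_x(\mathbf v),\sigma(w)).$$
By induction, $\phi_j(\mathbf v,w)$ and $\phi_j(\theta_x(\mathbf v),\sigma(w))$ have the same color in round $t-1$. This proves the claim for the $q$-WL.

For the δ-$q$-WL, we also need that $v_jw$ is an edge exactly if $\theta_x(v_j)\sigma(w)$ is. If the underlying nodes of $\hat B$ are not adjacent, neither pair is an edge. Otherwise, $\pi(v_j)$ and $\pi(w)$ are equal or adjacent. By the sliding rule, $x$ and $x_{\pi(w)}$ then agree on all edges held by both nodes, which gives the equivalence.

Finally, for each $\mathbf b$ choose one $x$ whose defect is the robber's starting vertex. The maps $\theta_x$ combine to a color-preserving bijection $V(G_0)^q\to V(G_1)^q$. ∎

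Since $\sigma$ exchanges the two graphs, the proof also applies when the algorithm is run on each graph separately.

### C.2 Walls

Assign a *site* to each left or right node. The site of a vertex is the vertex itself, and the site of an edge is a fixed one of its endpoints. For a tuple $\mathbf b$ of any length, let $\lambda(\mathbf b)$ be $\beta$ of the set of its left sites, taken in the left copy of $L$. Define $\rho(\mathbf b)$ in the same way on the right.

No vertex of $\lambda(\mathbf b)\cup\rho(\mathbf b)$ is an entry of $\mathbf b$, and no entry holds an edge inside $\lambda(\mathbf b)$ or inside $\rho(\mathbf b)$. Deleting entries can only enlarge the two sets.

Call $\mathbf b$ *open* if some key held by no entry joins $\lambda(\mathbf b)$ to $\rho(\mathbf b)$. A *wall* is a $k$-tuple that is not open. The next lemma shows that walls behave like states of the counter.

**Lemma 12.** Every tuple with fewer than $k$ entries is open. Moreover, each wall can be assigned a legal configuration $\mathbf a$, independent of the order of its entries, with the following properties.

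1. The wall has at most $|\{i:a_i=s_i\}|$ left entries and at most $|\{i:a_i=f_i\}|$ right entries.
2. If two walls differ in one entry, their configurations are at most one jump apart. If the two differing entries are adjacent in $B$, the configurations are at most one step apart.

*Proof.* For a tuple $\mathbf b$, define
$$P=\{i:\ell_i\notin\lambda(\mathbf b)\},\qquad Q=\{i:r_i\notin\rho(\mathbf b)\},$$
and let $M$ be the set of all $i$ such that a middle entry holds $p_i$. By Lemma 10(3), $|P|$ and $|Q|$ are at most the numbers of left and right entries, respectively. A middle node holds at most one $p_i$, so $|M|$ is at most the number of middle entries.

If some $i$ lies outside $P\cup Q\cup M$, the key $p_i$ shows that $\mathbf b$ is open. This proves the first assertion. For a wall, all three bounds must be equalities, and $P,Q,M$ partition $[k]$. In particular, the middle entries correspond bijectively to $M$.

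For a wall, put $K_i=K(i,s_i)$ if $i\in P$ and $K_i=K(i,f_i)$ if $i\in Q$. If $i\in M$, let $K_i$ be the set held by the corresponding middle entry.

We show that the sets $K_i$ cover all keys. Suppose that a key $z$, joining $\ell_i$ and $r_j$, lies in none of them. Since $z\in K(i,s_i)\cap K(j,f_j)$, we have $i\notin P$ and $j\notin Q$. Thus $z$ joins $\lambda(\mathbf b)$ to $\rho(\mathbf b)$, and no left or right entry holds it. No middle entry holds it either. So $\mathbf b$ is open, a contradiction.

The five keys $g_{i,h}$ can occur only in $K_i$ and $K_{i+1}$, and neither set contains all five. Hence both sets contain at least one. As $k\ge2$, no $K_i$ equals $\{p_i\}$, so every middle entry is a track node $(i,a_i)$. Set $a_i=s_i$ for $i\in P$ and $a_i=f_i$ for $i\in Q$. The configuration $\mathbf a$ is legal and satisfies property 1.

For property 2, suppose that entry $b$ is replaced by $b'$. Associate $P,Q,M$ with the left, right, and middle parts of $B$, respectively.

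If $b$ and $b'$ lie in the same part, two of the three sets are unchanged, and hence so is the third. For left or right nodes, the configuration stays the same. Two middle nodes must lie on the same track. Only that coordinate changes, and the change is a step if they are adjacent.

If they lie in different parts, the set associated with $b$ loses exactly one index $i$, by monotonicity and the equalities above. The set of the third part is unchanged, so the set associated with $b'$ gains exactly $i$. Only coordinate $i$ can change. If $b$ and $b'$ are adjacent, they are $\ell_h$ and $(h,s_h)$, or $r_h$ and $(h,f_h)$, for some $h$. The change in $M$ shows that $h=i$, and the configuration stays the same. ∎

### C.3 The robber's strategies

In a round with announcement $(j,b')$, let $\mathbf b'=\phi_j(\mathbf b,b')$, and let $\mathbf b^-$ be $\mathbf b$ without entry $j$. Then $\lambda(\mathbf b^-)$ contains $\lambda(\mathbf b)$ and $\lambda(\mathbf b')$, and likewise for $\rho$.

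**The sliding game with $k$ cops** For a wall, let $d_s$ and $d_f$ be the least numbers of steps from its configuration to $\mathbf s$ and to $\mathbf f$. They may be infinite. Lemma 9 gives $d_s+d_f\ge m^k$. Call a vertex $u$ *$t$-safe* for $\mathbf b$ in each of the following cases:

- $\mathbf b$ is open and $u\in\lambda(\mathbf b)\cup\rho(\mathbf b)$;
- $\mathbf b$ is a wall with $d_s>t$ and $u\in\lambda(\mathbf b)$;
- $\mathbf b$ is a wall with $d_f>t$ and $u\in\rho(\mathbf b)$.

A wall with $d_s>0$ has fewer than $k$ left entries by Lemma 12(1), so $\lambda(\mathbf b)\ne\emptyset$. The same applies on the right. Hence, for $0\le t<m^k/2$, every $k$-tuple has a $t$-safe vertex.

For such $t$, we show that the robber can always move from a $(t+1)$-safe vertex to a $t$-safe one. If $b'=b_j$, he stays where he is. Otherwise, each of $\lambda(\mathbf b^-)$ and $\rho(\mathbf b^-)$ is connected by unblocked edges. Indeed, two adjacent nodes share at most one edge that is not a key, and all edges of $L$ were doubled.

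Suppose that $\mathbf b$ or $\mathbf b'$ is open. Every blocked edge is held by both tuples, so an unblocked key joins $\lambda(\mathbf b^-)$ to $\rho(\mathbf b^-)$. Such a key also exists if $b'$ is not adjacent to $b_j$, since then only the edges held by the open tuple $\mathbf b^-$ are blocked. In these cases the robber can reach every $t$-safe vertex for $\mathbf b'$.

In the remaining case, both tuples are walls and $b'$ is adjacent to $b_j$. By symmetry, assume that the robber is in $\lambda(\mathbf b)$, so $d_s>t+1$. By Lemma 12(2), the new wall has $d_s>t$. He moves within $\lambda(\mathbf b^-)$ to the nonempty set $\lambda(\mathbf b')$.

By induction, he survives $t$ rounds from a $t$-safe vertex. Lemma 11 gives the first part of Lemma 6.

**The jumping game with $k+1$ cops** Let $m=2$, and now measure $d_s$ and $d_f$ in jumps. Lemma 9 gives $d_s+d_f\ge2^k/3$. A *subwall* of $\mathbf b$ is a wall obtained by deleting one entry. Call $u$ *$t$-safe* for $\mathbf b$ if $u\in\lambda(\mathbf b)$ and all subwalls have $d_s>t+1$, or if $u\in\rho(\mathbf b)$ and all subwalls have $d_f>t+1$.

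We use the following observation for $t\ge0$, and its mirror image.

> (†) If some subwall of $\mathbf b$ has $d_s>t+2$, then $\lambda(\mathbf b)$ is nonempty and all its vertices are $t$-safe.

Indeed, all subwalls then have $d_s>t+1$, by Lemma 12(2). The configuration of the given subwall differs from $\mathbf s$ in at least two coordinates. That subwall therefore has at most $k-2$ left entries, and $\mathbf b$ has at most $k-1$.

Let $0\le t<2^k/6-2$. If $\mathbf b$ has a subwall, then $d_s>t+2$ or $d_f>t+2$ for that subwall, and (†) provides a $t$-safe vertex. If it has none, every vertex of $\lambda(\mathbf b)\cup\rho(\mathbf b)$ is $t$-safe. This union is nonempty because $k+1<2k$.

Now let the robber stand on a $(t+1)$-safe vertex, say in $\lambda(\mathbf b)$. Only the edges held by $\mathbf b^-$ are blocked. If $\mathbf b^-$ is open, he can reach every $t$-safe vertex for $\mathbf b'$. Otherwise, $\mathbf b^-$ is a subwall of both tuples and has $d_s>t+2$. By (†), he can move within $\lambda(\mathbf b^-)$ to a $t$-safe vertex of $\lambda(\mathbf b')$. Lemma 11 gives the second part of Lemma 6. ∎

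## D Distinguishing the graphs: Proof of Lemma 7

### D.1 Patterns

A *pattern* is a graph, possibly with loops, with $q$ numbered roots that need not be distinct. Patterns and their *depths* are defined by three rules.

- An edgeless graph in which every vertex is a root has depth $0$.
- *Gluing* two patterns identifies their corresponding roots. The depth is the larger of the two depths.
- *Extending root $j$* adds a new vertex adjacent to root $j$ and makes it the new root $j$. The depth increases by one.

Let $\hom(F,\mathbf v)$ count the homomorphisms from $F$ to the disjoint union of $G_0$ and $G_1$ that send the roots to $\mathbf v$. Gluing multiplies these counts. Extending root $j$ produces the count
$$\sum_{w\text{ adjacent to }v_j}\hom(F,\phi_j(\mathbf v,w)).\tag{2}$$
A *lift* of a homomorphism $\psi\colon F\to\hat B$ to $G_\varepsilon$ is a homomorphism $F\to G_\varepsilon$ whose first coordinate is $\psi$.

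**Lemma 13.** Let $F$ be a pattern with $q$ roots and depth $t$. Suppose that some homomorphism $F\to\hat B$ has no lift to $G_1$. Then the δ-$q$-LWL distinguishes $G_0$ and $G_1$ after $t$ rounds, and the $(q+1)$-WL distinguishes them as well.

*Proof.* For each $\psi\colon F\to\hat B$, the lifts to $G_\varepsilon$ are the solutions of a linear system over $\mathbb F_2$. Its coefficient matrix does not depend on $\varepsilon$, and it is homogeneous for $\varepsilon=0$. So $\psi$ has at least one lift to $G_0$, and at least as many as to $G_1$. Summing over $\psi$ shows that $F$ has more homomorphisms to $G_0$ than to $G_1$. Every component of $F$ contains a root, so
$$\sum_{\mathbf v\in V(G_0)^q}\hom(F,\mathbf v)>\sum_{\mathbf v\in V(G_1)^q}\hom(F,\mathbf v).\tag{3}$$
By (2) and induction on the pattern, the δ-$q$-LWL color of $\mathbf v$ in round $t$ determines $\hom(F,\mathbf v)$. Hence the histograms differ.

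For the $(q+1)$-WL, the stable color of $(\mathbf v,w_0)$ determines the multiset of stable colors of $(\mathbf v,w)$ over all $w$. Each of these colors determines whether $w$ is adjacent to $v_j$. By exchanging two coordinates, it also determines the stable color of $(\phi_j(\mathbf v,w),v_j)$. By (2) and induction, the stable color of $(\mathbf v,w_0)$ therefore determines $\hom(F,\mathbf v)$. Since the graphs have equal order, (3) again shows that the histograms differ. ∎

### D.2 Forcing equations

Let $\mathbf b\in V(B)^q$, and let $E$ be a linear equation in the edges held by $\mathbf b$. We say that $\mathbf b$ *forces $E$ in depth $t$* if there are a pattern $F$ of depth at most $t$ and a homomorphism $\psi\colon F\to\hat B$ with two properties:

- $\psi$ sends root $i$ to $\hat b_i$ for every $i$;
- in every lift of $\psi$ to $G_1$, the assignments at the roots agree on their overlaps, and their union satisfies $E$.

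If some tuple forces $0=1$, then $\psi$ has no lift to $G_1$, and Lemma 13 applies. We use three rules.

**(F1)** In depth $O(\log m)$, a tuple forces $0=0$ and the $1$-equation of each vertex of $\Gamma$ among its entries.

To see this, consider $i\ne j$ and $e\in Z_{b_i}\cap Z_{b_j}$. Start with a pattern in which roots $i$ and $j$ coincide, and extend root $j$ along a path from $\hat b_i$ to $\hat b_j$ on which $e$ is held throughout. Such a path of length $O(\log m)$ exists by (∗). In a lift, the value of $e$ is constant along it. Gluing all these patterns enforces agreement at the roots. The vertex equations hold by the definition of $G_1$.

**(F2)** If a tuple forces two equations in depth $t$, it forces their sum in depth $t$. This follows by gluing.

**(F3)** Suppose that $\phi_j(\mathbf b,b')$ forces $E$ in depth $t$. Take a path of length $h$ from $b'$ to $b_j$ in $B$. Assume that every edge occurring in $E$ is held either by some $b_i$ with $i\ne j$ or by all nodes of the path. Then $\mathbf b$ forces $E$ in depth $\max\{t+O(h),O(\log m)\}$.

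For this rule, extend root $j$ along the corresponding walk in $\hat B$ and glue with the pattern from (F1). In a lift, every edge of $E$ keeps its value, either at an unchanged root or along the walk.

**Lemma 14.** In depth $O(k^2+\log m)$, the tuple $(\ell_1,\dots,\ell_k)$ forces $\sum_zx(z)=1$, and the tuple $(r_1,\dots,r_k)$ forces $\sum_zx(z)=0$. Both sums range over all keys.

*Proof.* We treat the left copy. For $U\subseteq V(\Gamma)$, let $E(U)$ be the sum of the $1$-equations of the vertices in $U$. It involves exactly the edges with one endpoint in $U$.

Root the tree decomposition at $W$. For a bag $X$, let $U_X$ be the set of vertices that occur in bags below $X$ but not in $X$. We show by induction that every $k$-tuple of left vertices containing $X$ forces $E(U_X)$. At a leaf, this equation is $0=0$.

Let $X'$ be a child of $X$, and put $Y=U_{X'}\cup(X'\setminus X)$. By induction, (F1), and (F2), every $k$-tuple of left vertices containing $X'$ forces $E(Y)$. By the properties of a tree decomposition, $Y$ avoids $W$, and every edge leaving $Y$ ends in $X\cap X'$.

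Given a tuple containing $X$, keep one entry on each vertex of $X\cap X'$. Move $|X'\setminus X|$ of the other entries to the vertices of $X'\setminus X$, along paths of length $O(k)$. The fixed entries hold all edges of $E(Y)$, so (F3) shows that the given tuple forces $E(Y)$. The sets $Y$ belonging to the children of $X$ partition $U_X$. Rule (F2) completes the induction.

At the root, add the equations of $\ell_1,\dots,\ell_k$ to obtain $\sum_zx(z)=1$. Along a branch of the decomposition, the sets $X'\setminus X$ are disjoint. Each branch therefore uses $O(k)$ moves of length $O(k)$, which gives the depth bound. The right copy is treated in the same way, except that all its equations have right-hand side $0$. ∎

### D.3 Completing the proof

Move the entries $\ell_i$ to $(i,s_i)$, one at a time. Each key is held by some $\ell_i$ together with its neighbor $(i,s_i)$, so (F3) applies. Doing the same on the right, we obtain, in depth $O(k^2+\log m)$, that
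$$((i,s_i))_{i\in[k]}\ \text{ forces }\ \sum_zx(z)=1,\qquad((i,f_i))_{i\in[k]}\ \text{ forces }\ \sum_zx(z)=0.\tag{4}$$

Now follow a sequence of steps from $\mathbf s$ to $\mathbf f$, which exists by Lemma 9. Both configurations of a step are legal. Hence every key is held by an unchanged entry or by both positions of the moving entry. By (F3), the first equation of (4) is forced along the whole sequence. The last tuple forces both equations, and therefore $0=1$. By Lemma 13 with $q=k$, the δ-$k$-LWL and the $(k+1)$-WL distinguish the graphs.

Finally, suppose that $5$ divides $m$. Then $\mathbf s$ and $\mathbf f$ differ only in the last coordinate, so the $(k+1)$-tuple
$$\big((1,s_1),\dots,(k,s_k),(k,f_k)\big)$$
contains both tuples of (4). Each application of (F1)–(F3) remains valid with an additional entry that never moves. This tuple therefore forces both equations, and hence $0=1$, in depth $O(k^2+\log m)$. Lemma 13 with $q=k+1$ completes the proof of Lemma 7. ∎
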